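# A sharp moment threshold for nonparametric quantile regression with covariates missing at random

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With complete data, a twice differentiable conditional quantile of $d$ covariates can be estimated at a point at the rate $n^{-2/(4+d)}$, whatever the tails of the response. We show that this robustness is lost when a continuous covariate is missing at random and the propensity score is an unknown function of the response, even an infinitely differentiable one bounded away from zero. Suppose that the usual density bounds hold, that $P(|Y|>t)\le Bt^{-\kappa}$, and that the propensity score has at least two, and more than $\min(\kappa,1+d/2)$, bounded derivatives. Then the minimax rate is $n^{-2/(4+d)}$ if $\kappa\ge1+d/2$, and $(n\log n)^{-2\kappa/\{(d+2)(\kappa+1)\}}$ otherwise. If the tail bound holds conditionally on all covariates, the threshold becomes $\kappa=1$. Below the threshold, every sequence of estimators misses the complete-data rate at some fixed distribution. The rates are attained by a weighted local polynomial estimator whose tuning uses the tail and smoothness indices. No tail condition is needed when the propensity score is known.

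**KEYWORDS** Missing data; heavy tails; inverse probability weighting; minimax lower bound; nonparametric quantile regression

**2020 MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62C20; 62D10

## 1. Introduction

Consider a study of how medical expenditure varies with age and obesity. Billing records give the expenditure of every patient, but obesity is recorded only for some, and the chance that it is recorded depends on how much care the patient received. Expenditure has a long upper tail, so quantile regression (QR) is a natural choice. With complete data, local QR attains the optimal rate of Stone (1980) without any moment of the response (Chaudhuri 1991; Fan, Hu, and Truong 1994). We ask whether this remains true once a covariate is missing.

When data are missing at random (MAR), complete cases can be reweighted by the inverse of the propensity score, with or without augmentation (Robins, Rotnitzky, and Zhao 1994). Several results say that estimating a smooth propensity score nonparametrically costs nothing in rate. Examples are Wang, Wang, Zhao, and Ou (1997) for parametric regression, Chen, Wan, and Zhou (2015) for linear QR, and Efromovich (2011) for nonparametric mean regression.

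Wang, Tian, and Tang (2022) reached the same conclusion for nonparametric QR using augmented local estimating equations. Their Condition (C4) bounds the density of the fully observed variables away from zero. When only covariates are missing, the response is one of those variables, so the usual error distributions on the real line are excluded. Their Remark 5.1 proposes truncating the support. A fixed truncation changes the quantile, however, which leaves open how heavy the tails may be.

Known obstacles to estimation with an unknown propensity score include rough nuisance functions (Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009; Kennedy, Balakrishnan, Robins, and Wasserman 2024) and rough designs (Hou and Li 2026). The work closest to ours concerns a discrete covariate with $J$ levels. For the average treatment effect, Zeng, Balakrishnan, Han, and Kennedy (2024) proved a lower bound of order $n^{-1/2}+J/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. Moments of unbounded *regressors* are also known to matter for global rates (Kohler, Krzyżak, and Walk 2006). We know of no earlier result in which the tails of the *response* limit the estimation of a central conditional quantile under a smooth propensity score bounded away from zero.

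In this paper, we find the exact dependence of the pointwise minimax rate on those tails, provided the propensity score is sufficiently smooth. The lower bound places a little mass at many remote values of the response and shares it between two nearby values of the missing covariate. The upper bound uses weights that need no lower bound on the density of the fully observed variables, and no smoothness of it.

Several tools are borrowed. Moment matching and Chebyshev bias correction for Poisson counts come from Wu and Yang (2016, 2019); see Han, Jiao, Weissman, and Wu (2020) for a continuous problem. Zeng et al. (2024) applied moment matching to an unknown propensity score. Our use of leverages follows an idea of Forster and Warmuth (2002). The passage to a fixed distribution follows the method of Antos, Györfi, and Kohler (2000).

Section 2 describes the model. Section 3 constructs the estimator and Section 4 explains its computation. The theorems are stated in Section 5, illustrated in Section 6 and discussed in Section 7. Proofs are in the Appendix.

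## 2. Nonparametric QR with missing covariates

Let $Y$ be a real response and let $\boldsymbol Z=(\boldsymbol V,\boldsymbol W)\in[-1/2,1/2]^d$ be the covariates. We work with the model
$$Y=\theta_\tau(\boldsymbol Z)+\epsilon,\qquad P(\epsilon\le0\mid\boldsymbol Z)=\tau,$$
where $\tau\in(0,1)$ is fixed, and we estimate $\theta_\tau(\boldsymbol 0)$.

The $d_1$-dimensional vector $\boldsymbol X^o=(Y,\boldsymbol V)$ is always observed, and $\boldsymbol V$ may be empty. The vector $\boldsymbol W$ has at least one coordinate and is observed only when $\delta=1$. The data are $n$ independent copies of $(\delta,\boldsymbol X^o,\delta\boldsymbol W)$. The MAR assumption is
$$P(\delta=1\mid Y,\boldsymbol Z)=\pi(\boldsymbol X^o).\tag{1}$$

Integers $s,l\ge1$ denote the numbers of derivatives of $\theta_\tau$ and $\pi$. To describe the tails, fix $q\in\{0,\ldots,d\}$ and a subvector $\tilde{\boldsymbol Z}$ of $\boldsymbol Z$ that omits $q$ coordinates. For constants $\kappa>0$ and $B$, consider the condition
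$$P(|Y|>t\mid\tilde{\boldsymbol Z})\le Bt^{-\kappa}\quad\text{almost surely, for all }t>0.\tag{2}$$
The choice $q=d$ gives an unconditional bound, which follows from $E|Y|^\kappa\le B$. The choice $q=0$ gives a bound at every covariate value. Define
$$\kappa^*=1+\frac qs,\qquad 
r_n=\begin{cases}n^{-s/(2s+d)},&\kappa\ge\kappa^*,\\[2pt] (n\log n)^{-s\kappa/\{(s+d)\kappa+s+q\}},&\kappa<\kappa^*.\end{cases}\tag{3}$$

## 3. Weighted methods for an unbounded response

Put $\bar\kappa=\min(\kappa,\kappa^*)$, and suppose in this section that $l>\bar\kappa$ and $\pi\ge1/B$. Let
$$h=r_n^{1/s},\qquad T=r_n^{-\kappa^*/\bar\kappa},\qquad \mathcal W=[-h,h]^d,\qquad L=\lceil2\bar\kappa\rceil+1.$$
The first $n_0=\lfloor n/2\rfloor$ observations form the main sample. From the rest, form $L$ disjoint auxiliary samples whose sizes are independent Poisson variables with mean $n/(4L)$. If too few observations remain, an event of probability $O(1/n)$, set the estimator to zero.

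Let $U(\boldsymbol u)$ list the monomials in $\boldsymbol u\in\mathbb R^d$ of degree less than $s$, starting with 1. Our estimator $\hat\theta$ is the first component of a solution $\hat{\boldsymbol b}$ of
$$\min_{\|\boldsymbol b\|_1\le2B}\ \sum_{i=1}^{n_0}\delta_i\,\omega_i\,I(\boldsymbol Z_i\in\mathcal W)\,\rho_\tau\{Y_i-\boldsymbol b^\top U(\boldsymbol Z_i/h)\},\tag{4}$$
where $\rho_\tau(t)=t\{\tau-I(t<0)\}$.

To define the weights $\omega_i$, divide the real line into the shells $\mathcal S_0=\{|y|<2\}$ and $\mathcal S_j=\{2^j\le|y|<2^{j+1}\}$, $j\ge1$. Set
$$x_j=2^j/T,\qquad \nu=(1+\bar\kappa/l)/2,\qquad x_*=(\log n)^{-2/(1-\nu)}.$$
Call $\mathcal S_j$ *inner* if $x_j\le x_*$, *outer* if $x_*<x_j\le1$, and *remote* if $x_j>1$. Responses in remote shells receive weight zero. A *cell* is the product of an interval of $y$ values with $[-h,h]^{d_1-1}$.

*Inner shells.* Cut each unit interval of $\mathcal S_j$ into $\lceil x_j^{-\nu}\rceil$ equal pieces, giving one cell per piece. Let $\phi(\boldsymbol x)\in\mathbb R^D$ list the monomials in $\boldsymbol x\in\mathbb R^{d_1}$ of degree less than $l$. Take all main-sample individuals in a cell, complete or not. Section 4 shows how to number them, using only their values of $\boldsymbol X^o$, so that for $i>2D$,
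$$\phi(\boldsymbol X_i^o)=\sum_{k<i}c_{ik}\phi(\boldsymbol X_k^o),\qquad \sum_{k<i}c_{ik}^2\le\frac{2D}i.\tag{5}$$
In this numbering, put $\omega_i=1$ for $i\le2D$, and otherwise
$$\omega_i=\frac1{\max\{\tilde\pi_i,1/(2B)\}},\qquad \tilde\pi_i=\sum_{k<i}c_{ik}\delta_k.$$

*Outer shells.* Here most cells may be empty. Let $K=\lceil\log(1/r_n)/(8L)\rceil$, let $\mathsf C_K$ be the Chebyshev polynomial of the first kind of degree $K$, and write
$$\Xi(x)=\frac{1-\mathsf C_K(1-2x)}{2K^2x}=\sum_{m<K}\Xi_mx^m.$$
Put $\gamma(m)=m!\,\Xi_m/(2K)^m$ for $0\le m<K$, and $\gamma(m)=0$ for $m\ge K$.

Let $g_j=\lceil x_j^{-1/2}\rceil$. For $k=1,\ldots,L$, cut each unit interval of $\mathcal S_j$ into $g_j^k$ equal pieces, giving the cells of level $k$. For $y\in\mathcal S_j$, let $M_k$ and $M_k'$ count the complete and incomplete cases of the $k$th auxiliary sample in the level-$k$ cell over $y$. Starting from $\hat o_0=0$, estimate the odds $o=1/\pi-1$ by
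$$\hat o_k(y)=M_k'\,\frac{1-\gamma(M_k+1)}{M_k+1}+\gamma(M_k)\,\hat o_{k-1}(y).\tag{6}$$
The weight is $\omega_i=1+\hat o_L(Y_i)$.

## 4. Computation

The numbering in (5) is found backwards. Suppose that $i>2D$ individuals remain. Let $\mathbf H$ be the orthogonal projector onto the column space of the $i\times D$ matrix with rows $\phi(\boldsymbol X_k^o)^\top$. Its trace is at most $D$, so the smallest diagonal entry is at most $D/i<1/2$. Give the corresponding individual the number $i$, and set $c_{ik}=H_{ik}/(1-H_{ii})$ for $k\ne i$.

The identity in (5) holds because $\mathbf H$ fixes each column of the matrix. Since $\mathbf H^2=\mathbf H$, we also have $\sum_{k\ne i}c_{ik}^2=H_{ii}/(1-H_{ii})\le2D/i$. Remove that individual and repeat.

The outer weights can be negative. For large $n$, however, an outer response satisfies $|Y_i|>x_*T>2B$, so its term in (4) is affine on the constraint set. The inner weights are positive. Problem (4) is therefore convex and can be solved by linear programming.

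## 5. Main results

### 5.1. Lower bounds

Fix $B>2/\min(\tau,1-\tau)$. Let $\mathcal P$ be the class of distributions that satisfy (1) and the following conditions.

- **(C1)** $Y$ has a conditional density $f(\cdot\mid\boldsymbol z)$, and $1/B\le f(\theta_\tau(\boldsymbol z)+t\mid\boldsymbol z)\le B$ for $|t|\le1/B$.
- **(C2)** $\boldsymbol Z$ has a density between $1/B$ and $B$ on $[-1/2,1/2]^d$.
- **(C3)** $\theta_\tau$ and its partial derivatives up to order $s$ are continuous and bounded by $B$.
- **(C4)** $\pi\ge1/B$, and the partial derivatives of $\pi$ up to order $l$ are continuous and bounded by $B$ on $\mathbb R\times[-1/2,1/2]^{d_1-1}$.
- **(C5)** The tail bound (2) holds.

Let $\mathcal P_0$ be the subclass in which $\boldsymbol Z$ is uniform, $E(|Y|^\kappa\mid\tilde{\boldsymbol Z})\le2$, and $\pi$ depends on $y$ alone and has bounded derivatives of every order.

**Remark 5.1:** For $s=2$, Conditions (C1)–(C3) are uniform counterparts of those in Wang et al. (2022). Condition (C5) replaces their lower bound on the density of $\boldsymbol X^o$. We assume no smoothness of that density or of the augmentation term.

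**Theorem 5.1:** *For all $s,l,\kappa$ and $q$ as above, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{P\in\mathcal P_0}P\{|\tilde\theta_n-\theta_\tau(\boldsymbol 0)|\ge c\,r_n\}\ge\frac14,$$
*where the infimum is over all estimators, including randomised ones.*

The slowdown does not rely on letting the distribution change with $n$.

**Theorem 5.2:** *Let $\kappa<\kappa^*$. For every sequence of estimators $\tilde\theta_n$ and every positive sequence $\varepsilon_n\to0$, there is a single $P\in\mathcal P_0$ such that*
$$\limsup_{n\to\infty}P\{|\tilde\theta_n-\theta_\tau(\boldsymbol 0)|\ge\varepsilon_nr_n\}\ge\frac12.$$
*In particular, for some $P\in\mathcal P_0$, the sequence $n^{s/(2s+d)}\{\tilde\theta_n-\theta_\tau(\boldsymbol 0)\}$ is not bounded in probability.*

**Remark 5.2:** This does not contradict the limit theorem of Wang et al. (2022), whose conditions exclude these distributions. It shows that, when $\kappa<\kappa^*$, no choice of truncation, bandwidth or augmentation extends their rate to $\mathcal P_0$.

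### 5.2. Attainability

**Theorem 5.3:** *If $l\ge s$ and $l>\min(\kappa,\kappa^*)$, then the estimator of Section 3 satisfies*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\{|\hat\theta-\theta_\tau(\boldsymbol 0)|>A\,r_n\}=0.$$
*If $\pi\ge1/B$ is known, then (4) with $\omega_i=1/\pi(\boldsymbol X_i^o)$ and $h=n^{-1/(2s+d)}$ attains the rate $n^{-s/(2s+d)}$ in the same sense under (1) and (C1)–(C3) alone.*

**Remark 5.3:** Under these restrictions on $l$, the minimax rate over $\mathcal P$ is exactly $r_n$, including the logarithm. The complete-data rate is attainable if and only if $\kappa\ge1+q/s$.

The threshold has a simple reading. Moving the quantile by $r$ takes conditional mass of order $r$ on a window of width $h=r^{1/s}$, or about $nh^dr$ observations. Condition (2) allows this mass to be spread over $T=(rh^q)^{-1/\kappa}$ unit intervals. Bounded derivatives place little restriction on how $\pi$ changes from one interval to the next. The proofs show that the unobserved part of this mass becomes recoverable when $nh^dr$ exceeds a multiple of $T/\log n$.

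## 6. Examples

*Case 1.* Take $s=2$, $l=3$ and $d=2$, with one covariate sometimes missing. This is the pattern in the diabetes analysis of Wang et al. (2022). Table 1 gives the minimax rates. With complete data or a known propensity score, every entry would be $n^{-1/3}$. Among unconditional moment bounds, a bound on the second moment is the weakest that preserves this rate.

**Table 1.** Minimax rates in Case 1.

| Tail bound (2) | $\kappa=1/2$ | $\kappa=1$ | $\kappa=3/2$ | $\kappa\ge2$ |
|---|---|---|---|---|
| Unconditional | $(n\log n)^{-1/6}$ | $(n\log n)^{-1/4}$ | $(n\log n)^{-3/10}$ | $n^{-1/3}$ |
| Given $V$ | $(n\log n)^{-1/5}$ | $(n\log n)^{-2/7}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Given $(V,W)$ | $(n\log n)^{-1/4}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |

*Case 2.* Let $s=2$ and let the errors be conditionally Cauchy, with a scale bounded away from zero and infinity. Then (C1) and (C5) hold with $q=0$, $\kappa=\kappa^*=1$ and a suitable $B$. Under (C2)–(C4), Theorem 5.3 gives the rate $n^{-2/(4+d)}$ with $l=2$ in every dimension. The conditions of Wang et al. (2022) exclude this model and require $l>d_1$.

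## 7. Discussion

The check function responds only to the side of the quantile on which a remote observation falls. With missing covariates one must also estimate how many unobserved cases that observation represents, and this is where the tails enter. For a sufficiently smooth propensity score, the resulting cost is given by (3).

The results have limits. The least favourable propensity scores oscillate far in the tails, which bounded derivatives permit but monotonicity or a parametric form would rule out. Their error distributions depend on the covariates, so we claim no lower bound for independent errors. The estimator uses $s,l,\kappa,q$ and $B$, and was built to establish the rate. We have not studied adaptation, its limiting distribution or its finite-sample performance.

## Appendix

### A.1 Notations

Positive constants $c$ and $C$ depend only on $(\tau,d,s,l,\kappa,q,B)$, and $n$ is always sufficiently large. Write $r=r_n$ and $N=nh^d$. The definitions of $r$, $h$ and $T$, which do not involve $l$, give
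$$Nr^2\ge1,\qquad T^{\bar\kappa}rh^q=1,\qquad T\le Nr\log n.\tag{A1}$$
The last relation is an equality when $\kappa<\kappa^*$.

For the lower bounds, put $y_0=\min(\tau,1-\tau)/2>1/B$ and fix the following $C^\infty$ functions:

- a density $f_0$ supported in $[-1,1]$, equal to 1 on $[-y_0,y_0]$, with $\int_{-1}^0f_0=\tau$;
- a density $\chi$ supported in $[1/3,2/3]$;
- a function $0\le\zeta\le1$ supported in $(0,1)$, equal to 1 on $[1/3,2/3]$;
- a density $\psi$ supported in $[-1,1]^d$, with $\psi\le\psi(\boldsymbol 0)=1$.

Fix $\eta\in(0,1]$ so small that the first $l$ derivatives of $\eta\zeta$ are bounded by 1. Put $\psi_0(\boldsymbol z)=\psi(\boldsymbol z/h)$ and $\psi_1(\boldsymbol z)=\psi(\boldsymbol z/h-3\boldsymbol e_d)$, where $\boldsymbol e_d$ is the last coordinate vector. These functions have disjoint supports. Because the last coordinate belongs to $\boldsymbol W$,
$$\int\psi_0(\boldsymbol v,\boldsymbol w)\,d\boldsymbol w=\int\psi_1(\boldsymbol v,\boldsymbol w)\,d\boldsymbol w.\tag{A2}$$

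For the rest of this subsection, and in Lemmas A.2 and A.3, let $\kappa<\kappa^*$. Put $J=\lceil T\rceil$ and $\mathcal J=\{-2J,\ldots,-J-1\}\cup\{J,\ldots,2J-1\}$. A *block* is specified by a sample size $n$, an amplitude $a>0$ and numbers $t_j\ge1$, $j\in\mathcal J$. It consists of the functions
$$G(y,\boldsymbol z)=\frac{ar}J\sum_{j\in\mathcal J}\chi(y-j)\Big(1+\frac\eta{t_j}\Big)\{\psi_0(\boldsymbol z)+(t_j-1)\psi_1(\boldsymbol z)\},\qquad 
\Omega(y)=\sum_{j\in\mathcal J}\frac{\eta\,\zeta(y-j)}{t_j+\eta}.$$

Consider a finite or countable family of blocks with disjoint index sets. Let $\alpha^+(\boldsymbol z)$ and $\alpha^-(\boldsymbol z)$ be the integrals of $\sum G$ over $y>0$ and $y<0$, and let $\alpha=\alpha^++\alpha^-$. If $\alpha\le1$, the family defines a distribution with $\boldsymbol Z$ uniform and
$$f(y\mid\boldsymbol z)=\{1-\alpha(\boldsymbol z)\}f_0(y)+\sum G(y,\boldsymbol z),\qquad \pi(y)=1-\sum\Omega(y).\tag{A3}$$
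On $[-y_0,y_0]$, its conditional distribution function is $\alpha^-+(1-\alpha)(\tau+y)$. Hence, if $\alpha\le y_0/2$,
$$\theta_\tau=\frac{\tau\alpha-\alpha^-}{1-\alpha}.\tag{A4}$$

### A.2 Proofs

**Lemma A.1:** *There are absolute constants $c_*,C_*>0$ with the following property. For every integer $m\ge3$, there are probability measures $\mu_+$ and $\mu_-$ on $[1,m^2]$ with the same first $m$ moments, with means at most $C_*$, and with $\int t^{-1}d\mu_+-\int t^{-1}d\mu_-\ge c_*$.*

**Proof:** Take the $m+3$ nodes $\{1,4,\ldots,m^2\}\cup\{2,3,5\}$. Let $\ell_t=\prod_{t'\ne t}t'/(t'-t)$ be the Lagrange coefficients for evaluation at zero. Interpolation is exact up to degree $m+2$. The signed measure $\sigma$ with mass $t\ell_t$ at $t$ therefore satisfies
$$\int t^{-1}d\sigma=1,\qquad\int t^k\,d\sigma=0\quad(0\le k\le m).$$
For $t=i^2$,
$$|\ell_t|=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\cdot\frac{30}{|(i^2-2)(i^2-3)(i^2-5)|}\le Ci^{-6},$$
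since the first factor is at most 2. For $t\in\{2,3,5\}$, $|\ell_t|$ is bounded in $m$, because $\prod_{i\ge1}|1-t/i^2|$ converges to a positive limit. Thus $\int t\,d|\sigma|\le C$.

The positive and negative parts of $\sigma$ have a common mass $w$, and $1\le2w\le C$. Dividing them by $w$ gives $\mu_+$ and $\mu_-$. ∎

Call a block *regular* if $J^{-1}\sum_{j\in\mathcal J}t_j\le2C_*+1$.

**Lemma A.2:** *There is $a_0\in(0,1/100]$ such that, if all blocks are regular and their amplitudes sum to at most $a_0$, then $\alpha\le y_0/4$ and the distribution (A3) belongs to $\mathcal P_0$.*

**Proof:** A regular block contributes $ar(A_0\psi_0+A_1\psi_1)$ to $\alpha^+$, where $A_0,A_1\ge0$ and $A_0+A_1\le J^{-1}\sum(t_j+\eta)\le C$. The same holds for $\alpha^-$. Since $r=h^s$, these contributions have $C^s$ norm at most $Ca$.

The series for $\alpha^\pm$ thus converge in $C^s$, with norms at most $Ca_0$. By (A4), the $C^s$ norm of $\theta_\tau$ is also at most $Ca_0$. For small $a_0$ this gives $\alpha\le y_0/4$, Condition (C3), and $|\theta_\tau|\le y_0-1/B$. Condition (C1) follows, and (C2) is immediate.

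The terms of $\sum\Omega$ have disjoint supports. Hence $\pi\ge1/2$, $\pi$ has bounded derivatives of every order, and (C4) holds by the choice of $\eta$.

Finally, $f_0$ contributes at most 1 to $E(|Y|^\kappa\mid\tilde{\boldsymbol Z})$. A block is supported in $|y|\le2J$, and $E\{\psi_i(\boldsymbol Z)\mid\tilde{\boldsymbol Z}\}\le(2h)^q$ for $i=0,1$. By (A1), the block contributes at most $C(2J)^\kappa arh^q\le Ca$. The total is at most 2 for small $a_0$, and Markov's inequality gives (C5). ∎

We now put priors on a block. Apply Lemma A.1 with $m=\lceil2\log n\rceil$. Under $\Pi_+$, the $t_j$ are independent, with law $\mu_+$ for $j>0$ and $\mu_-$ for $j<0$. Under $\Pi_-$, the two laws are exchanged. Let $\Pi$ be $(\Pi_++\Pi_-)/2$ conditioned on regularity.

**Lemma A.3:** *Fix $a\le a_0$. Draw a block with sample size $n$ and amplitude $a$ from $\Pi$. Add it to a fixed, possibly empty, family of regular blocks of total amplitude at most $a_0-a$, all index sets being disjoint. Then every estimator based on $n$ observations satisfies*
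$$\int P\{|\tilde\theta_n-\theta_\tau(\boldsymbol 0)|\ge c_*\eta ar/4\}\,d\Pi\ge\frac12-e_n(a),$$
*where $e_n(a)\to0$, and $e_n(a)$ depends on neither the estimator nor the fixed family.*

**Proof:** Under $\Pi_\pm$, the variable $J^{-1}\sum t_j$ has mean at most $2C_*$ and variance at most $2m^4/J\to0$. We may therefore drop the conditioning on regularity at a cost of $o(1)$. The random block always adds $O(rm^2)=o(1)$ to $\alpha$, so (A3) and (A4) remain valid.

*Separation.* The prior mean $\bar\alpha(\boldsymbol z)$ of $\alpha(\boldsymbol z)$ is the same under $\Pi_+$ and $\Pi_-$. The random block contributes $arJ^{-1}\sum_{j<0}(1+\eta/t_j)$ to $\alpha^-(\boldsymbol 0)$, so the two prior means of $\alpha^-(\boldsymbol 0)$ differ by at least $c_*\eta ar$. Both $\alpha^+(\boldsymbol 0)$ and $\alpha^-(\boldsymbol 0)$ have standard deviation at most $r/\sqrt J$. By (A4), there are numbers $\vartheta_\pm$ such that
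$$|\vartheta_+-\vartheta_-|\ge c_*\eta ar,\qquad E_{\Pi_\pm}|\theta_\tau(\boldsymbol 0)-\vartheta_\pm|\le Cr/\sqrt J.\tag{A5}$$

*Indistinguishability.* Take a sample of Poisson size with mean $2n$. With probability $1-O(1/n)$ it has at least $n$ members, and we apply the estimator to the first $n$. Given the $t_j$, the observations form a Poisson process, whose restrictions to disjoint sets are independent. We show that its two prior mixtures are at total variation distance $o(1)$.

On $|y|\le1$ every case is complete, and the intensity is $2n\{1-\alpha(\boldsymbol z)\}f_0(y)$. Replace $\alpha$ by $\bar\alpha$ there. For Poisson processes with intensities $\lambda_1$ and $\lambda_2$, the Hellinger affinity is $\exp\{-\frac12\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2\}$. The squared total variation distance is thus at most $\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$. For our replacement, the prior mean of this bound is at most
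$$Cn\,E\int(\alpha-\bar\alpha)^2\,d\boldsymbol z\le CNr^2m^4/J\le Crm^4\to0.$$

Next fix $j\in\mathcal J$. On the support of $\chi(\cdot-j)$ we have $\pi=t_j/(t_j+\eta)$. The complete cases there have intensity
$$\frac{2nar}J\,\chi(y-j)\{\psi_0(\boldsymbol z)+(t_j-1)\psi_1(\boldsymbol z)\}.$$
By (A2), the incomplete cases have intensity
$$\frac{2nar}J\,\chi(y-j)\,\eta\int\psi_0(\boldsymbol v,\boldsymbol w)\,d\boldsymbol w,$$
which does not involve $t_j$. After the replacement, therefore, $t_j$ affects the data only through the number of complete cases with $Y\in[j,j+1]$ and $\boldsymbol Z$ in the support of $\psi_1$. This number is Poisson with mean $u(t_j-1)$, where $u=2aNr/J\le2a/\log n$.

Under the two priors, these Poisson means lie in $[0,um^2]$ and have the same first $m$ moments. Use the expansion
$$\frac{e^{-x}x^k}{k!}=\sum_{i\ge k}\frac{(-1)^{i-k}x^i}{k!\,(i-k)!}$$
and sum over $k$. The total variation distance between the two mixed Poisson laws is at most
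$$\sum_{i>m}\frac{(2um^2)^i}{i!}\le\sum_{i>m}(2eum)^i\le e^{-m}\le n^{-2},$$
because $2eum\le12ea\le e^{-1}$. The $2J=O(n\log n)$ counts are independent under each prior, so their joint laws are at distance $o(1)$.

*Conclusion.* Consider the test that selects the $\vartheta_\pm$ nearer to $\tilde\theta_n$. Its average error probability is at least $1/2-o(1)$. By (A5), outside an event of probability $o(1)$, an error implies $|\tilde\theta_n-\theta_\tau(\boldsymbol 0)|\ge c_*\eta ar/4$. None of the error terms depends on the estimator or on the fixed family. ∎

The next two lemmas concern the weights of Section 3.

**Lemma A.4:** *Let $M$ and $M'$ be independent Poisson variables with means $\lambda>0$ and $\lambda'\le B\lambda$. Put $R(\lambda)=E\gamma(M)$, $O=M'\{1-\gamma(M+1)\}/(M+1)$ and $\Gamma=49^KK$. Then*
$$|R(\lambda)|\le\min\Big(1,\frac2{K\lambda}\Big),\qquad EO=\frac{\lambda'}\lambda\{1-R(\lambda)\},\qquad E\gamma^2(M)+\operatorname{Var}O\le\frac{C\Gamma}{1+\lambda}.$$

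**Proof:** With $x=\lambda/(2K)$, we have $R(\lambda)=e^{-2Kx}\Xi(x)$. If $x=\sin^2\varphi\le1$, then
$$0\le\Xi(x)=\frac{\sin^2(K\varphi)}{K^2\sin^2\varphi}\le\min\Big(1,\frac1{K^2x}\Big).$$
If $x>1$, then $|\mathsf C_K(1-2x)|\le(4x)^K\le e^{2Kx}$, so $|R(\lambda)|\le1/(K^2x)\le1$. This proves the first claim.

The second follows from $\gamma(0)=\Xi(0)=1$ and the identity $\lambda P(M=k)/(k+1)=P(M=k+1)$.

For the third, the Chebyshev recurrence gives $|\mathsf C_K(w)|\le7^K$ for complex $|w|\le3$. Cauchy's estimate on the unit circle then gives $|\gamma(k)|\le|\Xi_k|\le7^K$ for $k<K$. Since $\gamma$ vanishes from $K$ onwards, both $\gamma^2(M)$ and $\gamma^2(M+1)$ are at most $\Gamma/(M+1)$. We also have
$$E(M+1)^{-k}\le\min(1,k!/\lambda^k),\qquad k\ge1.$$
This bounds $E\gamma^2(M)$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\frac1{M+1}\le E\frac{(M-\lambda)^2}{(M+1)^2(1+\lambda)^2}\le\frac C{(1+\lambda)^3}.$$
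Hence $S=\{1-\gamma(M+1)\}/(M+1)$ satisfies $ES^2\le C\Gamma(1+\lambda)^{-2}$ and $\operatorname{Var}S\le C\Gamma(1+\lambda)^{-3}$. Now use $\operatorname{Var}O=\lambda'ES^2+\lambda'^2\operatorname{Var}S$. ∎

From here on we draw the auxiliary samples from an unlimited independent supply. This changes the estimator only with probability $O(1/n)$.

**Lemma A.5:** *Let $l\ge s$, $l>\bar\kappa$ and $P\in\mathcal P$. For every nonrandom measurable $\xi$ with $|\xi(y,\boldsymbol z)|\le I(\boldsymbol z\in\mathcal W)$,*
$$E\Big|\sum_{i=1}^{n_0}\delta_i\omega_i\xi(Y_i,\boldsymbol Z_i)-n_0E\xi(Y,\boldsymbol Z)\Big|\le CNr.\tag{A6}$$

**Proof:** Since $B\ge1$, condition (2) also holds with $\bar\kappa$ in place of $\kappa$. Together with (C2) and (A1), it gives
$$nP(\boldsymbol Z\in\mathcal W,\,Y\in\mathcal S_j)\le Cnh^{d-q}2^{-j\bar\kappa}=CNr\,x_j^{-\bar\kappa},\qquad j\ge0.\tag{A7}$$
The remote shells therefore contribute at most $CNr$ to (A6). By linearity, it remains to treat functions $\xi$ supported on the inner shells or on the outer shells. Write $\xi_i=\xi(Y_i,\boldsymbol Z_i)$ and $\pi_i=\pi(\boldsymbol X_i^o)$.

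*Inner shells.* We have $E|\sum\xi_i-n_0E\xi|\le C\sqrt N\le CNr$, so it suffices to bound $\sum\xi_i(\delta_i\omega_i-1)$. Let $E'$ denote expectation given all $(Y_i,\boldsymbol Z_i)$. By (1), the $\delta_i$ are then independent Bernoulli variables with means $\pi_i$.

Fix a cell $Q$ of $\mathcal S_j$ and use the numbering (5). On $Q$, the function $\pi$ is within $\epsilon_Q=C(x_j^{\nu l}+h^l)$ of a Taylor polynomial of degree less than $l$. The coefficients $c_{ik}$ reproduce this polynomial, and $\sum_k|c_{ik}|\le\sqrt{2D}$. Thus $\tilde\pi_i$ has conditional bias at most $C\epsilon_Q$ and conditional variance at most $C/i$.

The function $w(x)=1/\max\{x,1/(2B)\}$ is bounded and Lipschitz. For all real $x$, it satisfies
$$|w(x)-1/\pi_i+(x-\pi_i)/\pi_i^2|\le C(x-\pi_i)^2.$$
Indeed, the left side equals $(x-\pi_i)^2/(x\pi_i^2)$ when $x\ge1/(2B)$, and otherwise $|x-\pi_i|\ge1/(2B)$. It follows that
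$$|\pi_iE'\omega_i-1|\le C(\epsilon_Q+1/i),\qquad E'(\omega_i-E'\omega_i)^2\le C/i.$$
These bounds are trivial for $i\le2D$.

Let $N_Q$ count the individuals in $Q$ with $\boldsymbol Z_i\in\mathcal W$. Split the contribution of $Q$ as
$$\sum\xi_i\omega_i(\delta_i-\pi_i)+\sum\xi_i\pi_i(\omega_i-E'\omega_i)+\sum\xi_i(\pi_iE'\omega_i-1)=:I_1+I_2+I_3.$$
Each sum has at most $N_Q$ nonzero terms. Since $\omega_i$ depends only on earlier indicators, $I_1$ is a sum of martingale differences, and $E'I_1^2\le CN_Q$. Minkowski's inequality gives
$$(E'I_2^2)^{1/2}\le C\sum_{i\le N_Q}i^{-1/2}\le C\sqrt{N_Q}.$$
The variables $I_1+I_2$ are conditionally centred and independent across cells. Their sum therefore has mean absolute value at most $C\sqrt N\le CNr$.

Finally, $|I_3|\le C(N_Q\epsilon_Q+\log n)$. By (A7), and because $\nu l>\bar\kappa$ and $h^l\le r$,
$$E\sum_QN_Q\epsilon_Q\le CNr\sum_{j:\,x_j\le1}x_j^{\nu l-\bar\kappa}+CNh^l\le CNr.$$
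The number of inner cells is at most
$$CT\sum_{j:\,x_j\le x_*}x_j^{1-\nu}\le CT/\log^2n\le CNr/\log n.$$
This proves (A6) for the inner shells.

*Outer shells: bias.* For a cell $Q$ of level $k$, let $\lambda_Q$ and $\lambda_Q'$ be the means of its counts $M_k$ and $M_k'$. Cells with $\lambda_Q=0$ have probability zero and can be ignored. The ratio $\bar o_Q=\lambda_Q'/\lambda_Q\le B$ is a weighted average of $o$ over $Q$. Also,
$$n_0E\{\pi|\xi|\,I(\boldsymbol X^o\in Q)\}\le C\lambda_Q.\tag{A8}$$

Fix $\boldsymbol x=(y,\boldsymbol v)$ with $y\in\mathcal S_j$ and $\boldsymbol v\in[-h,h]^{d_1-1}$. Let $Q_k$ be its cell of level $k$, and put $R_k=R(\lambda_{Q_k})$ and $\Delta_k=o(\boldsymbol x)-E\hat o_k(y)$. The auxiliary samples are independent, so (6) and Lemma A.4 give
$$\Delta_k=\{o(\boldsymbol x)-\bar o_{Q_k}\}(1-R_k)+R_k\Delta_{k-1}.$$
Here $g_j$ is at most a power of $\log n$, so $h\le g_j^{-L}$. Since $o$ is Lipschitz, $|o(\boldsymbol x)-\bar o_{Q_k}|\le Cg_j^{-k}$. Using $|R_k|\le1$ and $|\Delta_0|\le B$, induction yields
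$$|\Delta_L|\le Cg_j^{-L}+C\sum_{k=1}^L|R_k|\,g_j^{1-k}.$$

Because $\pi(1+o)=1$, the bias of the weighted sum is $-n_0E(\pi\xi\Delta_L)$. Shell $\mathcal S_j$ has $2^{j+1}g_j^k$ cells of level $k$, and each satisfies $\lambda_Q|R(\lambda_Q)|\le2/K$. By (A7) and (A8), this shell contributes at most
$$CNr\,x_j^{-\bar\kappa}g_j^{-L}+C\,2^jg_j/K\le C(Nr+T/K)\,x_j^{1/2}.$$
We used $x_j^{-1/2}\le g_j\le2x_j^{-1/2}$ and $L\ge2\bar\kappa+1$. Since $K\ge c\log n$, (A1) gives $T/K\le CNr$. Summing over $x_j\le1$ bounds the bias by $CNr$.

*Outer shells: variance.* The means $E\hat o_k$ are bounded. By (6) and Lemma A.4,
$$\operatorname{Var}\hat o_k\le C\Gamma\,\frac{1+E\hat o_{k-1}^2}{1+\lambda_{Q_k}}.$$
By induction, the common weight $\omega_Q$ on a cell $Q$ of level $L$ satisfies
$$E\omega_Q^2\le C\Gamma^L,\qquad\operatorname{Var}\omega_Q\le C\Gamma^L/(1+\lambda_Q).$$
Let $N'=n_0E|\xi|$. By (A7), $N'\le CNr(\log n)^C$. Given the auxiliary samples, the weighted sum has independent terms, so its expected conditional variance is at most $C\Gamma^LN'$.

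Its conditional mean is $\sum_Qm_Q\omega_Q$, summed over cells of level $L$, where $m_Q=n_0E\{\pi\xi I(\boldsymbol X^o\in Q)\}$. We have $|m_Q|\le C\lambda_Q$ and $\sum|m_Q|\le N'$. Weights over different unit intervals are independent, and each unit interval carries at most $(\log n)^C$ cells. Hence
$$\operatorname{Var}\sum_Qm_Q\omega_Q\le(\log n)^C\sum_Qm_Q^2\operatorname{Var}\omega_Q\le C(\log n)^C\,\Gamma^LN'.$$
The choice of $K$ gives $49^{KL}\le Cr^{-1/2}$. The total variance is thus at most
$$CNr^{1/2}(\log n)^C\le CN\le C(Nr)^2.$$
This proves (A6) for the outer shells. ∎

**Proof of Theorem 5.1:** If $\kappa<\kappa^*$, apply Lemmas A.2 and A.3 to a single block of amplitude $a_0$.

If $\kappa\ge\kappa^*$, the usual two-point argument suffices. Take $\pi=1$ and $\boldsymbol Z$ uniform. Let $\upsilon$ be a smooth odd function supported in $\{y_0/2\le|y|\le y_0\}$, with $\int_0^\infty\upsilon=1$. Compare the conditional densities $f_0(y)$ and $f_0(y)+ar\psi_0(\boldsymbol z)\upsilon(y)$. Their quantile functions are 0 and $ar\psi_0$, and both distributions belong to $\mathcal P_0$ when $a$ is small.

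The Kullback–Leibler divergence between the samples is at most $Ca^2Nr^2=Ca^2$. For small $a$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then errs by at least $ar/2$, with probability at least $1/4$, under one of the two distributions. ∎

**Proof of Theorem 5.2:** Put $a_k=2^{-k}a_0$ for $k\ge1$. Choose $n_1<n_2<\cdots$ so that the corresponding index sets $\mathcal J$ are disjoint, $e_{n_k}(a_k)\le1/k$, and $\varepsilon_{n_k}\le c_*\eta a_k/4$. Independently for each $k$, draw a block with sample size $n_k$ and amplitude $a_k$ from its prior $\Pi$. By Lemma A.2, the resulting random distribution $P$ always lies in $\mathcal P_0$.

Let $p_k(P)=P\{|\tilde\theta_{n_k}-\theta_\tau(\boldsymbol 0)|\ge\varepsilon_{n_k}r_{n_k}\}$. Conditioning on all blocks except the $k$th and applying Lemma A.3 gives $Ep_k(P)\ge1/2-1/k$. Since $p_k\le1$, Fatou's lemma applied to $1-p_k$ gives $E\limsup_kp_k(P)\ge1/2$. Some realisation $P$ therefore has $\limsup_kp_k(P)\ge1/2$.

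For the last assertion, take $\varepsilon_n=1/\log n$ and note that $n^{s/(2s+d)}r_n/\log n\to\infty$. ∎

**Proof of Theorem 5.3:** Take any $P_n\in\mathcal P$ and any $A_n\to\infty$ with $\varrho_n=A_nr\to0$. It suffices to show that $P_n\{|\hat\theta-\theta_\tau(\boldsymbol 0)|>\varrho_n\}\to0$ along a further subsequence of any given subsequence.

By (C3), there is a vector $\boldsymbol b^*$ with first component $\theta_\tau(\boldsymbol 0)$ such that $\|\boldsymbol b^*\|_1\le B+Ch$ and $|\theta_\tau(\boldsymbol z)-\boldsymbol b^{*\top}U(\boldsymbol z/h)|\le Cr$ on $\mathcal W$. Writing $U=U(\boldsymbol z/h)$, define
$$\xi_{\boldsymbol u}(y,\boldsymbol z)=I(\boldsymbol z\in\mathcal W)\big[\rho_\tau\{y-(\boldsymbol b^*+\varrho_n\boldsymbol u)^\top U\}-\rho_\tau(y-\boldsymbol b^{*\top}U)\big],$$
$$\Lambda_n(\boldsymbol u)=\frac{\sum_{i\le n_0}\delta_i\omega_i\xi_{\boldsymbol u}(Y_i,\boldsymbol Z_i)}{n_0h^d\varrho_n^2},\qquad
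\bar\Lambda_n(\boldsymbol u)=\frac{E\xi_{\boldsymbol u}(Y,\boldsymbol Z)}{h^d\varrho_n^2}.$$
Since $|\xi_{\boldsymbol u}|\le\varrho_n\|\boldsymbol u\|_1$, Lemma A.5 gives
$$E|\Lambda_n(\boldsymbol u)-\bar\Lambda_n(\boldsymbol u)|\le C\|\boldsymbol u\|_1/A_n\to0.\tag{A9}$$

Let $F(\cdot\mid\boldsymbol z)$ be the conditional distribution function. For $\boldsymbol z\in\mathcal W$,
$$E(\xi_{\boldsymbol u}\mid\boldsymbol Z=\boldsymbol z)=\int_0^{\varrho_n\boldsymbol u^\top U}\{F(\boldsymbol b^{*\top}U+t\mid\boldsymbol z)-\tau\}\,dt.$$
Let $\|\boldsymbol u\|_1<2$. By (C1), replacing $\boldsymbol b^{*\top}U$ by $\theta_\tau(\boldsymbol z)$ changes the integral by at most $Cr\varrho_n$. The new integral lies between $(\varrho_n\boldsymbol u^\top U)^2/(2B)$ and $B(\varrho_n\boldsymbol u^\top U)^2/2$. By (C2) and the linear independence of the monomials,
$$c\|\boldsymbol u\|_1^2-C/A_n\le\bar\Lambda_n(\boldsymbol u)\le C.$$

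The functions $\bar\Lambda_n$ are convex and uniformly bounded on $\{\|\boldsymbol u\|_1<2\}$, hence equicontinuous on its compact subsets. Along a subsequence they converge to a function $\Lambda$ with $\Lambda(\boldsymbol u)\ge c\|\boldsymbol u\|_1^2$. By (A9), $\Lambda_n(\boldsymbol u)\to\Lambda(\boldsymbol u)$ in probability at each point.

The functions $\Lambda_n$ are convex on this set, by Section 4. The convexity lemma of Pollard (1991) states that random convex functions on an open convex set, converging pointwise in probability to a nonrandom function, converge uniformly in probability on compact subsets. Hence, with probability tending to one,
$$\inf_{\|\boldsymbol u\|_1=1}\Lambda_n(\boldsymbol u)>0=\Lambda_n(\boldsymbol 0).$$
On that event, convexity of (4) forces $\|\hat{\boldsymbol b}-\boldsymbol b^*\|_1<\varrho_n$. This proves the first assertion.

If $\pi$ is known, take $r=n^{-s/(2s+d)}$ and $h=r^{1/s}$. The sum $\sum\delta_i\xi_i/\pi_i$ has mean $n_0E\xi$ and variance at most $CN=C(Nr)^2$. Thus (A6) holds without a tail condition or smoothness of $\pi$. The weights are positive, and the argument above applies unchanged. ∎
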